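\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{futuredirection}[theorem]{Future Direction}
\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Which dynamics can a kernel carry?]{Which dynamics can a kernel carry? Koopman invariance from the Generalized Gaussian RBF to Sobolev spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel methods for dynamical systems approximate the Koopman operator $g\mapsto g\circ F$ inside a reproducing kernel Hilbert space (RKHS), which is often assumed to be invariant. For the Gaussian kernel on an open set, invariance forces $F$ to be affine. This leaves open whether another smooth kernel, other coordinates, or restriction to an attractor can restore invariance.

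We show that none of these helps for chaotic dynamics. On any compact subset of Euclidean space, an invariant RKHS of smooth functions that separates points forces zero topological entropy. Conversely, every zero-dimensional system of zero entropy admits such a space in suitable coordinates. For a smooth map of a closed manifold, such a space exists exactly when there is no positive Lyapunov exponent. For the Gaussian and Generalized Gaussian RBF kernels, invariance even excludes polynomial decay of correlations. Finally, without assuming any symmetry of the kernel, we prove that a nontrivial RKHS of continuous functions on a closed connected manifold is invariant under all smooth flows if and only if it is a generalized Sobolev space.
\end{abstract}
\maketitle

\section{Introduction}
Kernel methods in machine learning rest on a few standard functions. The most common is the \emph{Gaussian Radial Basis Function} (GRBF) kernel
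\[
K_\sigma(x,y)=e^{-\sigma^2|x-y|^2},\qquad x,y\in\R^d,\quad\sigma>0 .
\]
Singh \cite{Singh}, following Karimi et al.\ \cite{Karimi}, studies a two-parameter variant.

\begin{definition}
For $\sigma,\sigma_0>0$, the \emph{Generalized GRBF} (GGRBF) kernel is
\[
K_{\sigma,\sigma_0}(x,y)=K_\sigma(x,y)\exp\big(K_{\sigma_0}(x,y)-1\big)
=\frac1e\sum_{l\ge0}\frac1{l!}\,e^{-(\sigma^2+l\sigma_0^2)|x-y|^2}.
\]
\end{definition}

In \cite{Singh} both kernels are used for the dynamic mode decomposition (DMD) of a fluid flow, and a study of Koopman operators on the RKHS constructed there is proposed. The first question in such a study, and in the theory of kernel DMD \cite{WRK} generally, is whether the Koopman operator acts on the RKHS at all.

\begin{definition}
A kernel $K$ on a set $X$ \emph{carries} a map $F:X\to X$ if $Ug=g\circ F$ belongs to the RKHS of $K$ whenever $g$ does.
\end{definition}

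Carswell, MacCluer and Schuster \cite{CMS} showed that the Fock space carries only affine maps. This covers the space of entire functions in \cite{Singh}, whose weight is the Gaussian times a factor between $1/e$ and $1$. Ikeda, Ishikawa and Sawano \cite{IIS} proved affine rigidity on open sets for a class of entire translation invariant kernels; see also \cite{Gonzalez} for the GRBF kernel. Ishikawa \cite{Ishikawa} proved that an invariant space of smooth functions on a manifold excludes periodic points with an expanding direction, under a nondegeneracy condition on jets. In the other direction, Sobolev spaces are invariant under smooth diffeomorphisms, and convergence theorems for kernel DMD use this \cite{Kohne,BCC}. A recent study of Koopman invariance of function spaces is \cite{CMPSW}.

These results leave the practical problem open. Data lie on an attractor, which usually has empty interior and may be fractal. The coordinates can be changed, and the kernel can be designed for the system. We therefore ask which systems are carried by \emph{some} smooth kernel, and which kernels carry \emph{all} smooth flows. Our answers are as follows.

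\begin{enumerate}
\item If an RKHS of $C^r$ functions separates the points of a compact set $X\subset\R^d$ and is invariant under $F:X\to X$, then
\[
\htop(F)\le\frac{\dim X}{r}\,\log^+\|U\| .
\]
The inequality is sharp. An invertible ergodic system has a model carried by a smooth separating kernel if and only if its entropy is zero (Theorems \ref{thm:entropy} and \ref{thm:converse}, Corollary \ref{cor:ergodic}).
\item A smooth map of a closed manifold is carried by a smooth separating kernel if and only if it has no positive Lyapunov exponent. For $C^r$ functions we compute the infimum of $\log^+\|U\|$ (Theorem \ref{thm:lyap}).
\item With an analytic kernel, even an approximate $n$-step forecast of a system of positive entropy has RKHS norm doubly exponential in $n$ (Theorem \ref{thm:forecast}). If the GRBF or GGRBF kernel carries a map of any compact set, then no nonzero observable has polynomially decaying correlations (Theorem \ref{thm:gauss}).
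\item On a closed connected manifold, the only nontrivial RKHSs of continuous functions that are invariant under all smooth flows are the generalized Sobolev spaces (Theorem \ref{thm:sobolev}).
\end{enumerate}

Section \ref{sec:prelim} fixes notation and states the results we quote. Section \ref{sec:one} proves (1)--(3), and Section \ref{sec:all} proves (4). Section \ref{sec:ex} contains examples, and Section \ref{sec:future} states what remains open.

\section{Notation \& Preliminaries}\label{sec:prelim}
The positive constants $c,C$ may change from line to line.

\subsection{Kernel Notation}
Kernels are real, symmetric and positive semidefinite. Let $K$ be a kernel on $\Omega$ with RKHS $H$. For $X\subset\Omega$, let $H_X$ be the RKHS of $K|_{X\times X}$, and put $k_x=K(\cdot,x)|_X$. The members of $H_X$ are the restrictions of members of $H$, and each has an extension of the same norm \cite{Aronszajn}. We call $K$ \emph{separating} if $x\mapsto k_x$ is injective on $X$.

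If $K$ carries $F:X\to X$, then $U$ is bounded on $H_X$ by the closed graph theorem, and $U^*k_x=k_{Fx}$. We write $\varrho(U)=\lim\|U^n\|^{1/n}$. Conversely, $K$ carries $F$ with $\|U\|\le\Lambda$ if
\begin{equation}\label{eq:dom}
\Lambda^2K(x,y)-K(Fx,Fy)\quad\text{is a kernel on }X,
\end{equation}
since then $k_x\mapsto k_{Fx}$ extends to an operator of norm at most $\Lambda$.

Now let $\Omega\subset\R^d$ be open and $X\subset\Omega$ compact. For $r\in\{1,2,\dots,\infty\}$, we say that $K$ has \emph{order $r$} if $H\subset C^r(\Omega)$. This inclusion is automatically continuous. The kernels of order $\infty$ are exactly the smooth kernels \cite[Propositions 3.3 and 3.4]{Ishikawa}. They satisfy $|\partial^\alpha g(x)|^2\le\|g\|^2\,\partial_x^\alpha\partial_y^\alpha K(x,x)$. So if $K$ is real analytic, then on compact subsets of $\Omega$
\begin{equation}\label{eq:an}
|\partial^\alpha g|\le C^{|\alpha|+1}\alpha!\,\|g\|,\qquad g\in H .
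\end{equation}

For a kernel of order at least $1$, the map $x\mapsto k_x$ is continuous, so $\widehat X=\{k_x:x\in X\}$ is compact. If $K$ carries $F$, then $\widehat F=U^*|_{\widehat X}$ is a continuous self-map of $\widehat X$. It is the factor of $F$ that the kernel observes. If $K$ is separating, then $F$ is topologically conjugate to $\widehat F$.

\subsection{Entropy Notation}
For a continuous self-map $F$ of a compact metric space, $B_n(x,\varepsilon)$ is the set of $y$ with $\operatorname{dist}(F^jx,F^jy)<\varepsilon$ for $0\le j<n$. A set is \emph{$(n,\varepsilon)$-separated} if $y\notin B_n(x,\varepsilon)$ for any two of its points. The topological entropy $\htop(F)$ is the limit, as $\varepsilon\to0$, of the exponential growth rate in $n$ of the largest such set. By the variational principle, it is the supremum of the entropies $h_\mu(F)$ of the invariant probability measures. We write $\dim X$ for upper box dimension, and $\log^+=\max(\log,0)$.

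\subsection{Sobolev Scale Notation}
Call a continuous $\varphi:[1,\infty)\to(0,\infty)$ \emph{moderate} if $\varphi(s)\asymp\varphi(t)$ uniformly for $s\le t\le2s$. Put $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The \emph{generalized Sobolev space} $H^\varphi(\R^m)$ has squared norm $\int\varphi(\langle\xi\rangle)^2|\hat g(\xi)|^2d\xi$. On a closed manifold $M$, the space $H^\varphi(M)$ is defined through charts and a partition of unity. It does not depend on these choices, so it is invariant under diffeomorphisms, and it lies between two ordinary Sobolev spaces \cite[Section 2.4]{MM}.

\subsection{Preliminaries}
\begin{theorem}[\cite{Warren,PR}]\label{thm:warren}
Let $s,D\ge1$ and let $p_1,\dots,p_s$ be real polynomials on $\R^d$ of degree at most $D$. Then $(\operatorname{sign}p_i(x))_{i\le s}\in\{-1,0,1\}^s$ takes at most $C_d(sD)^d$ values.
\end{theorem}

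\begin{theorem}[\cite{BK}]\label{thm:bk}
Let $\mu$ be a non-atomic ergodic probability measure of finite entropy for a continuous map of a compact metric space. For almost every $x$,
\[
\lim_{\varepsilon\to0}\liminf_{n\to\infty}-\tfrac1n\log\mu(B_n(x,\varepsilon))=h_\mu(F).
\]
\end{theorem}

A function on an analytic set is holomorphic if it is locally the restriction of a holomorphic function.

\begin{theorem}[\cite{GR}]\label{thm:cartan}
Any intersection of analytic subsets of a domain in $\CC^d$ is analytic, and analytic sets are locally connected. If $V$ is an analytic subset of a ball $B$, then the holomorphic functions on $V$ form a Fr\'echet space under locally uniform convergence, and each of them extends holomorphically to $B$.
\end{theorem}

By the open mapping theorem, the extension $\tilde u$ of a bounded $u$ can be chosen so that, on the concentric ball of half the radius,
\begin{equation}\label{eq:ext}
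|\tilde u|\le C_{V,B}\sup_V|u| .
\end{equation}

Let $\Diff(M)$ be the Polish group of smooth diffeomorphisms of a closed connected manifold $M$. Its identity component $\Diff_0(M)$ is open.

\begin{theorem}[\cite{Thurston}]\label{thm:thurston}
The group $\Diff_0(M)$ is simple. In particular, it is generated by the flows of smooth vector fields.
\end{theorem}

\section{Function spaces that carry one system}\label{sec:one}
Throughout this section $X$ is a compact subset of an open set $\Omega\subset\R^d$.

\subsection{Topological Entropy}
The following count is in the spirit of Yomdin's polynomial approximation of smooth dynamics \cite{Yomdin}. It needs the functions to be bounded only on a subset of $X$, which is why $X$ can be arbitrary.

\begin{lemma}\label{lem:count}
Let $K$ have order $r<\infty$, let $m>\dim X$ or $m=d$, and let $b\ge1$. There is $C$ with the following property. If $R\ge2$ and $g_1,\dots,g_n\in H$ have norm at most $R$, then
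\[
\{x\in X:\ |g_j(x)|\le b\text{ for all }j\}
\]
splits into at most $Cn^dR^{m/r}$ Borel pieces, on each of which every $g_j$ oscillates by at most $3$. If $K$ is analytic, then $Cn^d(\log R)^d$ pieces suffice.
\end{lemma}

\begin{proof}
Take a grid of side $\ell=cR^{-1/r}$. At most $CR^{m/r}$ of its cubes meet $X$. If $c$ is small, they lie in a fixed compact subset of $\Omega$, and on each of them $g_j$ is within $CR\ell^r\le1$ of a Taylor polynomial $p_j$ of degree at most $D=r$. If $K$ is analytic, take instead a small fixed $\ell$. By \eqref{eq:an} the Taylor remainder of order $D$ is then at most $CR2^{-D}$, so $D=\lceil C\log R\rceil$ suffices.

Split each cube according to the signs of the polynomials $p_j-k$, where $k$ is an integer with $|k|\le b+2$. Theorem \ref{thm:warren} gives at most $C(nD)^d$ pieces per cube. If $x,y$ lie in the given set and in the same piece, then $|p_j(x)-p_j(y)|\le1$. Hence $|g_j(x)-g_j(y)|\le3$.
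\end{proof}

\begin{theorem}\label{thm:entropy}
Let $K$ have order $r<\infty$ and carry $F:X\to X$. Then
\[
\htop(\widehat F)\le\frac{\dim X}{r}\,\log^+\varrho(U).
\]
If $K$ is smooth, then $\htop(\widehat F)=0$. If $K$ is analytic, then $(n,\varepsilon)$-separated sets for $\widehat F$ have at most $C_\varepsilon n^{2d}$ points.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$, $m>\dim X$ and $\Lambda>\max(1,\varrho(U))$. By compactness there are $g_1,\dots,g_q\in H_X$ such that
\[
\max_i|\langle g_i,u-v\rangle|>3\qquad\text{whenever }u,v\in\widehat X\text{ and }\|u-v\|\ge\varepsilon .
\]
The functions $U^jg_i(x)=\langle g_i,\widehat F^jk_x\rangle$ are bounded on $X$, uniformly in $j$. For $j<n$ they extend to members of $H$ of norm at most $C\Lambda^n$. Apply Lemma \ref{lem:count} to these $qn$ extensions. If $x,y$ lie in the same piece, then $k_y\in B_n(k_x,\varepsilon)$. So an $(n,\varepsilon)$-separated set has at most $Cn^d\Lambda^{mn/r}$ points, and at most $Cn^{2d}$ points if $K$ is analytic. This proves the inequality and the last assertion. For smooth $K$, let $r\to\infty$.
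\end{proof}

Once the coordinates may be chosen, entropy is the only obstruction.

\begin{theorem}\label{thm:converse}
Let $F$ be a continuous self-map of a zero-dimensional compact metric space $X$, with $h=\htop(F)<\infty$. There is an embedding $X\subset\R$ with the following property. For every $r<\infty$ and $\Lambda>e^{rh}$, some kernel of order $r$ on $\R$ carries $F$, with $\|U\|\le\Lambda$ and with $H_X$ dense in $C(X)$. If $h=0$, the kernel can be taken smooth.
\end{theorem}

\begin{proof}
Take increasingly fine clopen partitions $\mathcal Q_k$ with mesh tending to zero. For fixed $k$, the partition $\bigvee_{j=0}^nF^{-j}\mathcal Q_k$ has at most $e^{(h+o(1))n}$ atoms. So if $k(n)$ increases to infinity slowly enough, the increasingly fine partitions $\mathcal P_n=\bigvee_{j=0}^nF^{-j}\mathcal Q_{k(n)}$ have $p_n\le e^{(h+o(1))n}$ atoms.

Order the atoms of each $\mathcal P_n$ compatibly with the order on $\mathcal P_{n-1}$. Let $i_n(x)\in\{1,\dots,p_n\}$ be the position of the atom containing $x$, and put
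\[
\iota(x)=\sum_{n\ge1}\delta_n\,i_n(x),\qquad\delta_n=\frac1{n^2p_n}.
\]
The series converges uniformly. If $i_n(x)<i_n(y)$, then $i_l(x)\le i_l(y)$ for all $l$, so $\iota(y)-\iota(x)\ge\delta_n$. Thus $\iota$ is an embedding, and we identify $X$ with its image.

Enumerate the clopen sets as $A_1,A_2,\dots$. For fixed $i$ and large $n$, the set $F^{-n}A_i$ is a union of atoms of $\mathcal P_n$. It is then at distance at least $\delta_n$ from the rest of $X$. By mollification there are $g_{i,n}\in C_c^\infty(\R)$, $n\ge0$, with
\[
g_{i,n}=\mathbf 1_{A_i}\circ F^n\ \text{on }X,\qquad\|g_{i,n}\|_{C^k}\le C_{i,k}\,\delta_{\max(n,1)}^{-k}\quad\text{for all }k .
\]
The sum $S_{i,k}=\sum_n\Lambda^{-2n}\|g_{i,n}\|_{C^k}^2$ is finite for $k\le r$, and for all $k$ if $h=0$. Choose $c_i>0$ with $\sum_ic_iS_{i,k}<\infty$ for all these $k$, by a diagonal choice when $h=0$. Then
\[
K(x,y)=\sum_{i,n}c_i\Lambda^{-2n}g_{i,n}(x)g_{i,n}(y)
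\]
has the required order, because its RKHS consists of the $\ell^2$-combinations of the functions $c_i^{1/2}\Lambda^{-n}g_{i,n}$. Shifting $n$ gives \eqref{eq:dom}. Finally, $H_X$ contains every $\mathbf 1_{A_i}$, so it is dense in $C(X)$.
\end{proof}

\begin{corollary}\label{cor:ergodic}
An ergodic automorphism of a Lebesgue probability space has a model on a compact subset of some $\R^d$ that is carried by a smooth separating kernel if and only if its entropy is zero.

If a smooth kernel carries a map $F$ preserving a probability measure $\mu$, and every nontrivial factor of $(F,\mu)$ has positive entropy, then every $g\in H$ is constant $\mu$-almost everywhere.
\end{corollary}

\begin{proof}
By the Jewett--Krieger theorem \cite{Krieger}, an ergodic automorphism is isomorphic to a uniquely ergodic homeomorphism of a zero-dimensional compact metric space. The first assertion follows from the two theorems above and the variational principle. In the second, the factor $\widehat F$ has zero entropy and is therefore trivial. So $k_x$ is almost everywhere constant.
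\end{proof}

\subsection{Lyapunov Exponents}
We now keep the smooth structure fixed. Let $M\subset\R^d$ be a closed submanifold and $F:M\to M$ a smooth map. Put
\[
\chi=\lim_{n\to\infty}\frac1n\log^+\max_M\|DF^n\| .
\]
This is the positive part of the supremum of the Lyapunov exponents of the invariant measures \cite{Schreiber}. The kernel constructed below is a discounted trajectory kernel, as in \cite{VSV}. The choice of times in the lower bound is an argument of Pliss type.

\begin{theorem}\label{thm:lyap}
For $r<\infty$, the infimum of $\log^+\|U\|$ over all separating kernels of order $r$ that carry $F$ equals $r\chi$. A smooth separating kernel carrying $F$ exists if and only if $\chi=0$. In that case its RKHS can be taken dense in $C(M)$.
\end{theorem}

\begin{proof}
Extend $F$ to a thin tubular neighbourhood $\Omega$ by composing with the nearest point retraction. Put $a_n=\sup_\Omega\|DF^n\|$, which is comparable to the maximum over $M$ of the tangential derivative. For $k\ge2$ the chain rule gives
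\[
D^kF^{j+1}=(DF\circ F^j)\,D^kF^j+E_{k,j}.
\]
Here $E_{k,j}$ is a sum of terms bounded by $C_k\prod_i\|D^{k_i}F^j\|$, with $\sum k_i=k$ and $1\le k_i<k$. Iterating, we obtain for the supremum norms
\begin{equation}\label{eq:chain}
\|D^kF^n\|\le\sum_{j<n}a_{n-1-j}\|E_{k,j}\| .
\end{equation}

\emph{Construction.} For $b>\chi$, induction on $k$ in \eqref{eq:chain} gives $\|D^kF^n\|\le C_{k,b}\,e^{kbn}$. For $\Lambda>e^{r\chi}$ put
\[
K(x,y)=\sum_{n\ge0}\Lambda^{-2n}K_\sigma(F^nx,F^ny).
\]
This kernel satisfies \eqref{eq:dom}. Its RKHS consists of the sums $\sum_n\Lambda^{-n}g_n\circ F^n$, where $(g_n)$ is square summable in the GRBF space. Taking $b$ close to $\chi$ shows that these sums converge in $C^r$, and in every $C^k$ if $\chi=0$. The RKHS contains the GRBF space, so it is dense in $C(M)$.

\emph{Lower bound.} Suppose $\chi>0$, and let a separating kernel of order $r$ carry $F$. Since $a_ne^{-3\chi n/4}\to\infty$, there are infinitely many $n$ such that
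\[
a_j\le a_n\,e^{-3\chi(n-j)/4}\qquad\text{for all }j\le n .
\]
For these $n$, \eqref{eq:chain} gives
\[
\|D^2F^n\|\le C\sum_{j<n}a_{n-1-j}a_j^2\le Ca_n^2\sum_{i\ge1}a_{i-1}e^{-3\chi i/2}\le Ca_n^2 .
\]
Choose a unit speed geodesic $\gamma:\R\to M$ with $|(F^n\circ\gamma)'(0)|\ge ca_n$. By Taylor's formula, there are $\tau,\delta>0$ independent of $n$ such that $|F^n\gamma(\tau/a_n)-F^n\gamma(0)|\ge\delta$.

By compactness, there is a finite family in $H_M$ such that any two points at distance at least $\delta$ receive values differing by at least $1$ from some member. So for some $g$ in this family, $u=g\circ F^n\circ\gamma$ satisfies
\[
\|u\|_\infty\le C,\qquad\|u'\|_\infty\ge a_n/\tau,\qquad\|u^{(r)}\|_\infty\le C\|U^n\| .
\]
The Landau--Kolmogorov inequality $\|u'\|_\infty^r\le C\|u\|_\infty^{r-1}\|u^{(r)}\|_\infty$ yields $\|U^n\|\ge ca_n^r$ for infinitely many $n$. Hence $\|U\|\ge\varrho(U)\ge e^{r\chi}$. For a smooth kernel this would hold for all $r$, which is impossible.
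\end{proof}

\subsection{Forecast Horizon}
The entropy obstruction survives approximation. The next theorem assumes no invariance.

\begin{theorem}\label{thm:forecast}
Let $K$ have order $r<\infty$. Let $\mu$ be ergodic for a continuous map $F:X\to X$, let $0<h<h_\mu(F)<\infty$, and let $0<\gamma<1$. There are $\delta>0$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose the components of $P_0,\dots,P_{n-1}\in H^d$ have norm at most $R$, and
\[
\mu\{x:\ |P_j(x)-F^jx|\le\delta\ \text{ for all }j<n\}\ge\gamma .
\]
Then $R\ge e^{rhn/d}$. If $K$ is analytic, then $R\ge\exp(e^{hn/d})$.
\end{theorem}

\begin{proof}
Fix $h'\in(h,h_\mu(F))$. Theorem \ref{thm:bk} provides $\varepsilon>0$, $n_1$ and a set $Z$ with $\mu(Z)\ge1-\gamma/2$ such that $\mu(B_n(x,\varepsilon))\le e^{-h'n}$ for $x\in Z$ and $n\ge n_1$. Put $\delta=\varepsilon/(6\sqrt d)$, and let $G$ be the set in the statement.

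The components of the $P_j/\delta$ are uniformly bounded on $G$, so Lemma \ref{lem:count} splits $G$ into pieces. Two points of one piece satisfy $|F^jx-F^jy|\le(3\sqrt d+2)\delta<\varepsilon$ for $j<n$. Hence a piece that meets $Z$ has measure at most $e^{-h'n}$, and there are at least $\frac\gamma2e^{h'n}$ pieces. Compare this with the two bounds of Lemma \ref{lem:count}, taking $m=d$.
\end{proof}

\subsection{GRBF and GGRBF Kernels}
Let $K(x,y)=\int e^{i(x-y)\cdot\xi}w(\xi)\,d\xi$, where $w$ is an even probability density. Put
\[
\Phi(y)=\int e^{-2y\cdot\xi}w(\xi)\,d\xi\ge1,
\]
and assume that the convex set $Y=\{\Phi<\infty\}$ is open. We have $\Phi(y)\ge ce^{c|y|}$, and $\Phi$ is lower semicontinuous. So its sublevel sets are compact subsets of $Y$. For $\Lambda\ge2$ define
\[
\beta_n=\max\{|y|:\Phi(y)\le\Lambda^{n+1}\}.
\]
Then $0<\beta_0\le\beta_n=O(n)$. The assumption holds in the following cases.
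\begin{itemize}
\item GRBF: $\Phi(y)=e^{4\sigma^2|y|^2}$, and $\beta_n=O(\sqrt n)$.
\item GGRBF: $\Phi(y)=\exp(4\sigma^2|y|^2+e^{4\sigma_0^2|y|^2}-1)$, and $\beta_n=O(\sqrt{\log n})$.
\item Inverse multiquadric $(1+|x-y|^2)^{-s}$, $s>0$: $\Phi(y)=(1-4|y|^2)^{-s}$ on $Y=\{|y|<\frac12\}$, and $\beta_n\le\frac12$.
\end{itemize}

For maps on open sets and entire kernels, \cite[Theorem 4]{IIS} continues $F$ analytically to $\CC^d$. We extend this idea to an arbitrary compact set by continuing all iterates to one analytic variety.

\begin{lemma}\label{lem:cont}
Let $K$ as above carry $F:X\to X$. There is $\Lambda\ge2$ such that each $x_0\in X$ is the centre of a ball $B_0\subset\CC^d$ with the following property. For every $n$, the map $F^n|_{X\cap B_0}$ extends to a holomorphic map on $B_0$ bounded by $C\beta_n$, with $C$ independent of $n$.
\end{lemma}

\begin{proof}
Let $\mathcal D=\R^d+iY$ and $e_z(\xi)=e^{iz\cdot\xi}$. The map $e:\mathcal D\to L^2(w)$ is holomorphic, with $\|e_z\|^2=\Phi(\im z)$. It is an injective immersion, because $w>0$ on a set of positive measure.

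Suppose $e_{z_k}$ converges in norm. Then $\im z_k$ stays in a compact subset of $Y$. The real parts are bounded too: otherwise the Riemann--Lebesgue lemma would make a subsequence tend weakly to $0$, although $\|e_{z_k}\|\ge1$. Thus $e$ is a homeomorphism onto a closed set $\mathcal M$.

Given $z_0$, choose a bounded linear map $L:L^2(w)\to\CC^d$ such that $L\circ e$ is invertible near $z_0$, and put $\pi=(L\circ e)^{-1}\circ L$. Near $e_{z_0}$, the set $\mathcal M$ is defined by the holomorphic equation $v=e_{\pi(v)}$, and $\pi$ is the inverse of $e$ on $\mathcal M$.

The correspondence $k_x\mapsto e_x$ is isometric. Transport $U^*$ to the closed span of $\{e_x:x\in X\}$ and extend it by zero on the orthogonal complement. This gives an operator $T$ on $L^2(w)$ with $\|T\|=\|U\|$ and $Te_x=e_{Fx}$ for $x\in X$. By the preceding paragraph and Theorem \ref{thm:cartan},
\[
V=\bigcap_{n\ge0}\{z\in\mathcal D:\ T^ne_z\in\mathcal M\}
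\]
is an analytic subset of $\mathcal D$. It contains $X$. The equation $T^ne_z=e_{G_n(z)}$ defines a holomorphic map $G_n$ on $V$ that extends $F^n$, and
\begin{equation}\label{eq:Phi}
\Phi(\im G_n(z))\le\|U\|^{2n}\,\Phi(\im z),\qquad z\in V .
\end{equation}

Fix $\varepsilon>0$ with $\Phi(y)\le2$ for $|y|\le\varepsilon$, and put $\Lambda=\max(2,\|U\|^2)$. Let $B$ be the ball of radius $\varepsilon$ about $x_0$, and let $g$ be a component of $G_n-G_n(x_0)$. By \eqref{eq:Phi}, $|\im g|\le\beta_n$ on $V\cap B$. So $u=e^{ig/\beta_n}-1$ is bounded by $4$ there, and $u(x_0)=0$.

Extend $u$ by \eqref{eq:ext}. The Schwarz lemma gives $|\tilde u|\le\frac12$ on a smaller ball $B'$ that does not depend on $n$. Then $\tilde g=-i\beta_n\log(1+\tilde u)$ is holomorphic and bounded by $\beta_n$ on $B'$. On $V\cap B'$, the continuous function $(\tilde g-g)/(2\pi\beta_n)$ is integer valued, and it vanishes at $x_0$. So it vanishes on the component of $V\cap B'$ containing $x_0$. By local connectedness this component contains $V\cap B_0$ for some ball $B_0\subset B'$ about $x_0$, independent of $n$. Finally $G_n(x_0)\in X$ is bounded.
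\end{proof}

\begin{theorem}\label{thm:gauss}
Let $K$ as above carry a self-map $F$ of a compact set $X\subset\R^d$, and take $\Lambda$ from Lemma \ref{lem:cont}. Then $\operatorname{Lip}(F^n)\le C\beta_n$. For every invariant probability measure $\mu$ and every nonzero $g\in L^2(\mu)$, there is $c_g>0$ such that
\begin{equation}\label{eq:corr}
\frac1N\sum_{n=0}^{N-1}\big|\langle g\circ F^n,g\rangle_{L^2(\mu)}\big|^2\ge\frac{c_g}{\log^d(2+\beta_N)},\qquad N\ge1 .
\end{equation}
In particular, no nonzero observable has polynomially decaying correlations, and the Koopman operator on $L^2(\mu)$ has no absolutely continuous spectrum.
\end{theorem}

\begin{proof}
Cover $X$ by finitely many of the balls $\frac12B_0$ from Lemma \ref{lem:cont}. Cauchy's estimates give the Lipschitz bound for nearby points, and boundedness of $X$ gives it for the others.

Let $\|g\|_{L^2(\mu)}=1$, and choose a polynomial $p$ with $\|g-p\|_{L^2(\mu)}\le\frac14$. For $n<N$, the function $p\circ F^n$ extends to each $B_0$ with bound $C\beta_N^{\deg p}$. On $\frac12B_0$ it is therefore within $\frac14$ of its Taylor polynomial of degree $\lceil C\log(2+\beta_N)\rceil$. Fix a Borel partition of $X$ subordinate to the cover, and let $E\subset L^2(\mu)$ be the space of piecewise polynomials of this degree. Then $\dim E\le C\log^d(2+\beta_N)$. Since $\mu$ is invariant, each unit vector $g_n=g\circ F^n$ with $n<N$ lies within $\frac12$ of $E$.

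Let $\Pi$ be the orthogonal projection onto $E$, and let $A=\sum_{n<N}\langle\cdot,g_n\rangle g_n$. By the Cauchy--Schwarz inequality,
\[
\Big(\frac{3N}4\Big)^2\le(\operatorname{tr}\Pi A)^2\le\dim E\sum_{j,k<N}|\langle g_j,g_k\rangle|^2\le2N\dim E\sum_{n<N}|\langle g_n,g\rangle|^2 .
\]
This is \eqref{eq:corr}. Since $\beta_N=O(N)$, it excludes polynomial decay. An absolutely continuous part would contain a nonzero vector with bounded spectral density. Its correlations would be square summable, contradicting \eqref{eq:corr}.
\end{proof}

\section{Function spaces that carry all flows}\label{sec:all}
Let $M$ be a closed connected smooth manifold of dimension $m\ge1$. Let $H$ be an RKHS of continuous functions on $M$ that contains a nonconstant function. Then $H$ is separable and embeds continuously in $C(M)$. We complexify $H$ when taking Fourier transforms. Put
\[
\mathcal G=\{F\in\Diff(M):\ H\circ F=H\}.
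\]
We will recover $H$ from the size of this group. A model for such a statement is the characterization of the Dirichlet space by M\"obius invariance \cite{AF}, where the group is finite dimensional.

\subsection{Localization}
\begin{lemma}\label{lem:baire}
If $\mathcal G$ is not meagre, then $\mathcal G\supset\Diff_0(M)$, the norm of $g\mapsto g\circ F$ is a locally bounded function of $F\in\mathcal G$, and $C^\infty(M)\subset H$.
\end{lemma}

\begin{proof}
Let $\mathcal G_k$ be the set of $F\in\mathcal G$ such that composition with $F$ and with $F^{-1}$ both have norm at most $k$. Closed balls of $H$ are closed under pointwise convergence, so $\mathcal G_k$ is closed. Hence some $\mathcal G_k$ has an interior point $F_0$. The norms are at most $k^2$ on the neighbourhood $F_0^{-1}\mathcal G_k$ of the identity. This proves the first two assertions.

We next define averaging operators. Let $O$ be a coordinate ball with closure in an open set $W$. Take a smooth $\zeta$, compactly supported in $W$ and in the chart, with $\zeta=1$ near $\overline O$. For small $a\in\R^m$, the map $\psi_a(x)=x+\zeta(x)a$ belongs to $\Diff_0(M)$. For a smooth probability density $\eta$ supported near $0$, put
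\begin{equation}\label{eq:avg}
Af=\int(f\circ\psi_a)\,\eta(a)\,da .
\end{equation}
If $f\in H$, the integrand is bounded and weakly continuous in $H$, so $Af\in H$. For any continuous $f$, the function $Af$ is smooth near $\overline O$. Moreover $f-Af$ is supported in $W$ and depends only on $f|_W$.

Apply $A$ to a member of $H$ that is nonconstant on $O$. For $\eta$ of small support, we obtain $g\in H$ that is smooth and nonconstant on $O$. Near a regular point of $g$, choose coordinates in which $g=x_1$. If $u$ is smooth, supported there and small in $C^1$, then $\psi(x)=x+u(x)e_1$ lies in $\Diff_0(M)$, and $u=g\circ\psi-g\in H$. Linearity, transitivity of $\Diff_0(M)$ and a partition of unity give $C^\infty(M)\subset H$.
\end{proof}

We do not yet know that $H$ is closed under multiplication by cutoff functions. The averages \eqref{eq:avg} take their place.

\begin{lemma}\label{lem:local}
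Suppose $\mathcal G$ is not meagre. Let $f\in C(M)$, and let open sets $W_1,\dots,W_N$ cover its support. If $f$ agrees on each $W_i$ with a member of $H$, then $f=\sum_ig_i$ with $g_i\in H$ supported in $W_i$.
\end{lemma}

\begin{proof}
Cover the support by coordinate balls $O_1,\dots,O_J$ with $\overline{O_j}\subset W_{i(j)}$. Put $f_0=f$ and $f_j=A_jf_{j-1}$, where $A_j$ is an operator \eqref{eq:avg} for $O_j$ and $W_{i(j)}$.

Suppose $f_{j-1}$ agrees on each $W_i$ with a member of $H$. The difference $f_{j-1}-f_j$ depends only on $f_{j-1}|_{W_{i(j)}}$. So it belongs to $H$, and it is supported in $W_{i(j)}$. In particular, $f_j$ again agrees on each $W_i$ with a member of $H$.

Choose the support of $\eta$ small enough at each step. Then, by induction, $f_j$ is smooth near $\overline{O_1}\cup\dots\cup\overline{O_j}$, and its support stays in $O_1\cup\dots\cup O_J$. Thus $f_J$ is smooth. Split it by a partition of unity and use Lemma \ref{lem:baire}.
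\end{proof}

\subsection{Classification}
\begin{theorem}\label{thm:sobolev}
The following are equivalent.
\begin{enumerate}
\item $H$ is invariant under the flow of every smooth vector field on $M$.
\item $\mathcal G$ is not meagre in $\Diff(M)$.
\item $H=H^\varphi(M)$, with equivalent norms, for some moderate $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (3)$\Rightarrow$(1) was recalled in Section \ref{sec:prelim}. The implication (1)$\Rightarrow$(2) follows from Theorem \ref{thm:thurston} and Baire's theorem. Assume (2).

Identify a chart with $\R^m$, and let $B_t$ be the ball of radius $t$ about $0$. Let $H_t$ be the closed subspace of functions in $H$ supported in $\overline{B_t}$. An orientation preserving affine map agrees on any given ball with a member of $\Diff_0(M)$, and locally this member can be chosen to depend continuously on the map. By Lemma \ref{lem:baire}, a compact family of such affine maps therefore sends $H_t$ into $H$ with uniformly bounded norms. Define
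\[
\theta_t(\xi)=\sup\{|\hat g(\xi)|:\ g\in H_t,\ \|g\|\le1\}.
\]
This function is bounded, continuous and even. It is positive, because $H_t$ contains $C_c^\infty(B_t)$.

\emph{Step 1: the weight.} Cover $\overline{B_2}$ by finitely many balls $B_1+a_i$. By Lemma \ref{lem:local}, every $g\in H_2$ is a sum $\sum_ig_i(\cdot-a_i)$ with $g_i\in H_1$. The tuples $(g_i)$ whose sum lies in $H_2$ form a closed subspace, so the open mapping theorem lets us take $\sum\|g_i\|\le C\|g\|$. Hence
\[
\theta_1\le\theta_2\le C\theta_1 .
\]
Let $Q$ be a rotation multiplied by a number in $[\frac12,2]$. For $g\in H_1$, the function $g\circ Q^{-1}$ lies in $H_2$ and has Fourier transform $(\det Q)\,\hat g(Q^{\top}\xi)$. Therefore
\[
\theta_1(Q^\top\xi)\le C\theta_2(\xi)\le C\theta_1(\xi).
\]
It follows that $\varphi(t)=1/\theta_1(te_1)$ is moderate, and that
\[
\theta_1(\xi)\asymp\theta_2(\xi)\asymp1/\varphi(\langle\xi\rangle)\qquad\text{on }\R^m .
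\]

\emph{Step 2: $H_1\subset H^\varphi(\R^m)$.} Let $g\in H_1$, and let $\eta$ be a continuous probability density supported in $B_1$. Define $G\in L^2(\R^m;H_2)$ by $G(a)=\eta(a)\,g(\cdot+a)$. Let
\[
\mathcal FG(\xi)=\int e^{-ia\cdot\xi}G(a)\,da\in H_2
\]
be its vector valued Fourier transform. The function $\mathcal FG(\xi)$ has ordinary Fourier transform $\hat g(\xi)$ at the point $\xi$. So $|\hat g(\xi)|\le\theta_2(\xi)\|\mathcal FG(\xi)\|$. Plancherel's theorem for Hilbert space valued functions gives
\[
\int\frac{|\hat g(\xi)|^2}{\theta_2(\xi)^2}\,d\xi\le(2\pi)^m\int\|G(a)\|^2da\le C\|g\|^2 .
\]

\emph{Step 3: every $f\in H^\varphi(\R^m)$ supported in $\overline{B_1}$ lies in $H$.} Let $v_\xi\in H_1$ represent the functional $g\mapsto\hat g(\xi)$, so that $\|v_\xi\|=\theta_1(\xi)$. For $G\in L^2(\R^m;H_1)$ put
\[
SG(x)=\int G(a)(x-a)\,da .
\]
We have $|SG(x)|\le C\int_{|x-a|\le1}\|G(a)\|\,da$, so $S$ is bounded into $L^2(\R^m)$. The identity
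\[
\widehat{SG}(\xi)=\langle\mathcal FG(\xi),v_\xi\rangle
\]
holds for integrable $G$ by Fubini's theorem, and for all $G$ by density.

Define $G$ by $\mathcal FG(\xi)=\hat f(\xi)\,\theta_1(\xi)^{-2}v_\xi$. It is square integrable by Step 1, and $SG=f$. So $f$ agrees almost everywhere on $B_2$ with
\[
\int_{|a|\le3}G(a)(\cdot-a)\,da,
\]
which is a Bochner integral in $H$. In particular $f$ has a continuous representative. Lemma \ref{lem:local} with $W_1=B_2$ gives $f\in H$.

Both $H$ and $H^\varphi(M)$ are invariant under $\Diff_0(M)$. In both spaces, every element is a finite sum of elements supported in images of $B_1$ under this group; for $H$ this is Lemma \ref{lem:local}. Steps 2 and 3 now give $H=H^\varphi(M)$. The norms are equivalent by the closed graph theorem.
\end{proof}

For mixtures of GRBF kernels, a single expanding point already forces the same conclusion.

\begin{proposition}\label{prop:one}
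Let a translation invariant kernel on $\R^d$ have spectral density $w(|\xi|)$, with $w$ positive and nonincreasing. Suppose it carries a map $F:\R^d\to\R^d$ that is differentiable at some $x_0$, with $\|DF(x_0)\|>1$. Then $w(2t)\ge c\,w(t)$ for $t\ge1$.
\end{proposition}

\begin{proof}
The squared RKHS norm is a multiple of $\int|\hat g(\xi)|^2w(|\xi|)^{-1}d\xi$. By translation, assume $x_0=F(x_0)=0$. Put $Q=DF(0)$ and fix $1<\lambda<\|Q\|$. Choose $g\neq0$ with $\hat g\ge0$ smooth and compactly supported in $\{|\xi|<1,\ |Q^\top\xi|>\lambda\}$. Then $g\circ Q$ is nonzero and has spectrum in $\{|\xi|>\lambda\}$. So some Schwartz function $u$ with spectrum in that set satisfies $\int g(Qx)\overline{u(x)}\,dx\ne0$.

By dominated convergence, this integral is the limit as $t\to\infty$ of
\[
I(t)=t^d\int g(tF(x))\,\overline{u(tx)}\,dx .
\]
The function $g(tF(\cdot))$ has RKHS norm at most $Ct^{-d/2}w(t)^{-1/2}$. Plancherel's theorem and the Cauchy--Schwarz inequality give $|I(t)|^2\le Cw(\lambda t)/w(t)$. Hence $w(\lambda t)\ge cw(t)$ for large $t$, and the claim follows by iteration.
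\end{proof}

\section{Examples and Results Comparison}\label{sec:ex}
\subsection{Sharpness}
\begin{example}
The doubling map of the $m$-torus has $\htop=m\log2$ and $\chi=\log2$. By Theorem \ref{thm:lyap}, the infimum of $\log\|U\|$ at order $r$ is $r\log2$. So the constant in Theorem \ref{thm:entropy} is optimal for all $m$ and $r$.
\end{example}

\begin{example}
Let $F$ act on $[-1,1]^d$ by $x_l\mapsto2x_l^2-1$. The product arcsine measure has entropy $d\log2$. The components of $F^n$ are Chebyshev polynomials of degree $D=2^n$, whose coefficients have absolute sum at most $3^D$. Put $P_n=q\,e^{-\sigma^2|x|^2}F^n$, where $q$ is a fixed polynomial close to $e^{\sigma^2|x|^2}$ on the cube. Then $|P_n-F^n|\le\delta$ for all $n$.

The GRBF norm of $x^\alpha e^{-\sigma^2|x|^2}$ is $(\alpha!/(2\sigma^2)^{|\alpha|})^{1/2}$ \cite{SHS}, and its GGRBF norm is at most $\sqrt e$ times as large. So the components of $P_n$ have norm at most $\exp(Cn2^n)$. Thus the doubly exponential rate in Theorem \ref{thm:forecast} is optimal for both kernels.
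\end{example}

\begin{example}
The skew shift $(x,y)\mapsto(x+\alpha,y+x)$ of the $2$-torus is carried by the analytic separating kernel
\[
\cos(x-x')+\sum_{k\in\mathbf Z}e^{-|k|}\cos\big(k(x-x')+y-y'\big).
\]
The observable $e^{iy}$ has vanishing correlations at all positive times. So analyticity alone does not imply the conclusion of Theorem \ref{thm:gauss}.
\end{example}

\subsection{Kernel DMD}
Fix a GRBF or GGRBF kernel and a system as in Theorem \ref{thm:forecast}. Given samples $x_1,\dots,x_N$ and a ridge parameter $0<\lambda<1$, kernel DMD defines $\widetilde Ug$ as the minimizer over $f\in H$ of
\[
\frac1N\sum_{i=1}^N\big(f(x_i)-g(Fx_i)\big)^2+\lambda\|f\|^2 .
\]
Comparison with $f=0$ gives $\|\widetilde U\|\le\lambda^{-1/2}$. Let $P_0$ be the ridge fit of the coordinate functions. For $j<n$, the forecasts $\widetilde U^jP_0$ have norm at most $C\lambda^{-n/2}$. By Theorem \ref{thm:forecast}, they can be $\delta$-accurate for $n$ steps on a set of measure $\gamma$ only if
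\[
n\le\Big(\frac dh+o(1)\Big)\log\log\frac1\lambda\qquad(\lambda\to0),
\]
whatever the number of samples. This concerns powers of the linear model at fixed bandwidth. It does not restrict the iteration of a fitted nonlinear map.

\begin{table}[ht]
\caption{Compilation of results, for separating kernels}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Kernel & State space & Dynamics carried\\
\midrule
Inverse multiquadric & any compact set & only if $\operatorname{Lip}(F^n)=O(1)$\\
GGRBF & any compact set & only if $\operatorname{Lip}(F^n)=O(\sqrt{\log n})$\\
GRBF & any compact set & only if $\operatorname{Lip}(F^n)=O(\sqrt n)$\\
Analytic & any compact set & only if orbit complexity is $O(n^{2d})$\\
Smooth & any compact set & only if $\htop=0$\\
Some smooth kernel & Cantor set, free embedding & if and only if $\htop=0$\\
Some smooth kernel & closed manifold, $F$ smooth & if and only if $\chi=0$\\
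Generalized Sobolev & closed connected manifold & all flows, and no other kernel does\\
\bottomrule
\end{tabular}
\end{table}

\section{Future Directions}\label{sec:future}
\subsection{Discrete Spectrum}
For the inverse multiquadric, the right side of \eqref{eq:corr} does not tend to zero. By Wiener's lemma, every invariant measure then has discrete spectrum. We have not proved this for the GRBF and GGRBF kernels, where the bounds are of order $(\log N)^{-d}$ and $(\log\log N)^{-d}$.

It does hold for these two kernels if $X$ lies in no proper analytic subset of $\CC^d$. In that case $V=\CC^d$, and \eqref{eq:Phi} gives $|\im G_1(z)|^2\le|\im z|^2+C$. Liouville's theorem makes $F$ affine and nonexpansive, so its iterates are equicontinuous.

\begin{futuredirection}
If the GRBF or GGRBF kernel carries a self-map of a compact set, must every invariant measure have discrete spectrum?
\end{futuredirection}

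\subsection{Conservative Flows}
The proof of Lemma \ref{lem:baire} uses diffeomorphisms that do not preserve volume.

\begin{futuredirection}
Classify the RKHSs that are invariant under all volume preserving flows, or under all Hamiltonian flows.
\end{futuredirection}

\end{document}
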